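# Stronger Together: The Price of Reshaping Bounds in Deep Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to certify the Lipschitz constant of a convolutional network is to reshape each filter into a small matrix and multiply the scaled spectral norms. With $3\times3$ filters this can lose a factor of $3^N$ over $N$ layers. We determine how much of this loss is unavoidable for the function being computed. For the minimum of the four bounds of Singla and Feizi, none of it is. Every network can be rewritten, without changing its function, so that this certificate is within $e^{\varepsilon}$ of the original product of exact norms. The depth required in the worst case is $(3/4+o(1))N^2/\varepsilon$, and no bound computed from reshaped filters does better. We find the sharp exponent of the loss at every depth, and its exact value for a single layer. None of the four bounds suffices alone. In particular, the one behind spectral normalization loses a factor of at least $2N+1$ at any depth. The quadratic cost arises because reshaping bounds force information to spread diffusively, whatever the weights. This gives an exponential separation in provable robustness between reshaping bounds and exact norms.

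## 1 Introduction

The product of the spectral norms of a network's layers bounds its Lipschitz constant. It is the standard tool for certifying robustness and for constraining discriminators. The norm of a convolution layer can be computed by Fourier methods (Sedghi et al., 2019; Delattre et al., 2023) or by power iteration on images (Ryu et al., 2019), at a cost that grows with the resolution.

Practice therefore often relies on reshaping. Miyato et al. (2018) flatten the filter into a matrix $\mathbf T$ and use $\|\mathbf T\|_2$. Singla & Feizi (2021a) proved that $\sqrt{hw}$ times the norm of any of four flattenings $\mathbf R,\mathbf S,\mathbf T,\mathbf U$ of an $h\times w$ filter is a valid bound, and proposed taking the minimum. Grishina et al. (2024) sharpened this with the tensor spectral norm. Each of these bounds can be off by exactly $\sqrt{hw}$ on one layer, and the errors multiply with depth.

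These analyses take the weights as given. A bound used in training also selects the weights, and Singla and Feizi observed that their bound becomes tighter when it is penalized. The relevant question is thus about functions. *If some network computes $f$ with small exact norms, does some network compute $f$ with small reshaping bounds, and how deep must it be?* Such representation costs have been studied for Euclidean weight penalties in linear networks (Gunasekar et al., 2018; Jagadeesan et al., 2022). We know of no earlier result of this kind for reshaping bounds.

In this paper we answer the question. Suppose a nonlinear network with $N$ layers of size $3\times3$ is replaced by the best equivalent network with $D$ such layers. We show that the worst-case ratio between the new certificate and the old product of exact norms is
$$\exp\big((1+o(1))\,D\,I(N/D)\big),$$
where $I$ is the large deviation rate of a random walk with steps in $\{-1,0,1\}$. The ratio equals $3^N$ at $D=N$ and tends to $1$ once $D\gg N^2$. Table 1 lists the consequences.

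| Bound on each layer | Depth needed for a loss of at most $e^\varepsilon$ |
|---|---|
| Exact norm | $N$ |
| Any one of the four bounds, including that of Miyato et al. | no depth suffices |
| Minimum of the four (Singla & Feizi) | $(3/4+o(1))N^2/\varepsilon$ |
| Tensor norm (Grishina et al.) | $(3/4+o(1))N^2/\varepsilon$ |
| Any reshaping bound | at least $3N^2/(4\varepsilon)$ |
| Weighted taps (Section 4.2) | $O(N/\varepsilon)$ |

*Table 1: Worst-case cost of rewriting a network of depth $N$, for $0<\varepsilon\le1$ and $N/\varepsilon\to\infty$.*

The lower bounds come from a limit on the receptive field. Luo et al. (2016) showed that effective receptive fields grow like $\sqrt D$ under simplifying assumptions, such as uniform or random weights. We prove that, relative to the certificate, this holds for all weights and activations.

Several of our tools are classical. Exponential weights are used as in Davies (1987), and the resulting estimate resembles that of Carne (1985). Lemma 2 is a Bernstein-type inequality (see Boas, 1954, Chapter 11). Implementing a shift through the overlap of two wide windows is familiar from quantum reference frames (Åberg, 2014). Norms defined by optimal factorization were studied by Blecher & Paulsen (1991). Our bounded-width construction follows the idea behind the theorem of Sinclair (1971) on Hermitian elements. It also uses exponentials of skew filters (Singla & Feizi, 2021b) and linear combinations of unitaries (Childs & Wiebe, 2012).

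## 2 Notation

An image is a map $\mathbf X:\mathbb Z^2\to\mathbb R^c$. Periodic images model circular padding, so every identity below holds at all input sizes. The stride is $1$.

A filter $\mathbf L$ of radius $r$ has taps $\mathbf L_j\in\mathbb R^{c_{out}\times c_{in}}$ for $|j|_\infty\le r$, and acts by $(\mathbf L\mathbf X)_i=\sum_j\mathbf L_j\mathbf X_{i+j}$. Its adjoint is $\mathbf L^*$. Its operator norm on $\ell_2$ is
$$\|\mathbf L\|=\max_\theta\|\hat{\mathbf L}(\theta)\|_2,\qquad \hat{\mathbf L}(\theta)=\sum_j\mathbf L_je^{\mathrm i\langle j,\theta\rangle}.$$
This is the supremum of the Jacobian's norm over input sizes (Sedghi et al., 2019).

For a $3\times3$ filter, $\mathbf R$ has $\mathbf L_{(l,m)}$ in block position $(l,m)$, and $\mathbf S$ has it in position $(m,l)$. The matrix $\mathbf T$ puts the nine taps in one block row, and $\mathbf U$ puts them in one block column. For a nonempty $\mathcal F\subseteq\{\mathbf R,\mathbf S,\mathbf T,\mathbf U\}$, let $u_{\mathcal F}(\mathbf L)=3\min_{\mathbf M\in\mathcal F}\|\mathbf M\|_2$.

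A *reshaping bound* is any function $u$ of $3\times3$ filters with $u(\mathbf L)\ge\|\mathbf L\|$ that is unchanged by the substitution
$$\mathbf L_{(l,m)}\mapsto\sum_{l',m'}O_{ll'}O'_{mm'}\mathbf L_{(l',m')},\qquad O,O'\text{ orthogonal}.\tag{1}$$
This includes the tensor norm bound and every valid bound computed from singular values of unfoldings of the filter.

A *network* is a composition, in any order, of affine $3\times3$ layers, affine $1\times1$ layers and activations. An activation applies one $1$-Lipschitz map to the channel vector of each pixel. The *depth* is the number of $3\times3$ layers.

The *certificate* $K_u$ multiplies $u$ over the $3\times3$ layers and the spectral norm over the $1\times1$ layers. With exact norms throughout we write $K_*$. Let $C_{u,D}(f)$ be the infimum of $K_u$ over networks of depth at most $D$ that compute $f$. The two gaps we study are
$$\gamma_u(r,D)=\sup_{\mathbf L\text{ of radius }r}\frac{C_{u,D}(\mathbf L)}{\|\mathbf L\|},\qquad \Gamma_u(N,D)=\sup_{f\text{ of depth }N}\frac{C_{u,D}(f)}{K_*(f)},$$
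with any number of channels and nonzero denominators.

Finally, $p_m$ is the law of a sum of $m$ independent uniform elements of $\{-1,0,1\}$, and $P_m(k)=p_m(k_1)p_m(k_2)$. We set
$$B_{a,b}(r)=\sum_k\sqrt{p_a(k)\,p_b(r-k)},\qquad \Lambda(t)=\log\frac{1+2\cosh t}{3},\qquad I(x)=\sup_t\,(tx-\Lambda(t)).$$

## 3 Main Results

For a single layer we find the gap exactly. The competing networks may be nonlinear and arbitrarily wide.

**Theorem 1.** *Let $1\le r\le D$ and $u=u_{\mathcal F}$.*

*(a) If $\mathcal F$ contains both $\mathbf T$ and $\mathbf U$, then*
$$\gamma_u(r,D)=\Big(\max_{a+b\le D}B_{a,b}(r)\Big)^{-2}.$$
*The upper bound is achieved by explicit linear networks.*

*(b) Otherwise $\gamma_u(r,D)\ge\sqrt3$. If $\mathcal F$ has one element, then $\gamma_u(r,D)\ge2r+1$.*

The proof is in Appendix B. Taking the minimum therefore does more than pick the best of four estimates. It allows early layers to be certified by $\mathbf T$ and late layers by $\mathbf U$, and this combination removes the gap (Table 2).

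| Depth $D$ | 1 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| Minimum of the four | 3 | 2.25 | 1.57 | 1.36 | 1.17 | 1.11 |
| $\mathbf T$ alone | 3 | 3 | 3 | 3 | 3 | 3 |

*Table 2: The gap $\gamma_u(1,D)$ for a $3\times3$ layer, rounded to two decimals.*

Our main theorem treats whole networks.

**Theorem 2.** *Let $1\le N\le D$.*

*(a) Every reshaping bound satisfies $\log\Gamma_u(N,D)\ge D\,I(N/D)\ge 3N^2/(4D)$.*

*(b) If $u=u_{\mathcal F}$ and $\mathcal F$ contains $\mathbf T$ and $\mathbf U$, then*
$$\log\Gamma_u(N,D)=(1+o(1))\,D\,I(N/D)$$
*as $D\to\infty$, uniformly in $N$. If $D/N\to\infty$, this equals $(3/4+o(1))N^2/D$.*

*(c) For $u=3\|\mathbf T\|_2$,*
$$\Gamma_u(N,D)=\min_{N\le m\le D}\frac1{p_m(N)}\ \ge\ 2N+1.$$

The proof is in Appendix C. The networks constructed there use only rescaled copies $y\mapsto s\phi(y/s)$, $s>0$, of the original activations, so ReLU and MaxMin are unchanged. The tensor norm bound is at most the minimum of the four (Grishina et al., 2024), so by (a) it obeys (b) as well. It improves individual layers but has the same worst-case exponent.

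### 3.1 Tightness analysis

We can also describe the best certificate of each individual function. For $t\in\mathbb R^2$ let $\|\mathbf X\|_t^2=\sum_ie^{\langle t,i\rangle}\|\mathbf X_i\|^2$. Let $\Phi_D(f)$ be the least $K$ such that
$$\|f(\mathbf X)-f(\mathbf X')\|_t\le K\,e^{D(\Lambda(t_1)+\Lambda(t_2))/2}\,\|\mathbf X-\mathbf X'\|_t\tag{2}$$
for all $t$ and all images that differ in finitely many pixels.

**Theorem 3.** *Let $f$ be computed by a network, and let $D\ge1$.*

*(a) Every reshaping bound satisfies $C_{u,D}(f)\ge\Phi_D(f)$.*

*(b) If $u=u_{\mathcal F}$ and $\mathbf T\in\mathcal F$, then $C_{u,D}(f)\le(2D+1)^2\,\Phi_D(f)$.*

The proof is in Appendix D. Part (b) uses an activation that depends on $f$ and is linear when $f$ is linear.

To interpret (2), change one pixel by a vector of norm at most $1$. Apply (2) in the four coordinate directions with $|t|=3r/(2D)$, and use $\Lambda(t)\le t^2/3$ (Lemma 1). On the pixels at $\ell_\infty$-distance at least $r$, the output changes in $\ell_2$ norm by at most
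$$2K\,e^{-3r^2/(8D)}.\tag{3}$$
Thus a network with certificate $1$ has an effective receptive field of radius $O(\sqrt D)$.

### 3.2 Bounded width

The constructions above multiply the number of channels by up to $(2D+1)^2$. A constant factor also closes the gap, at a larger depth.

**Theorem 4.** *Let $0<\varepsilon<1/2$, and let $u=u_{\mathcal F}$ where $\mathcal F$ contains $\mathbf T$ and $\mathbf U$. Every $3\times3$ filter $\mathbf L$ is computed exactly by a linear network with at most $36(c_{in}+c_{out})$ channels, depth $\varepsilon^{-O(1)}$ and $K_u\le(1+\varepsilon)\|\mathbf L\|$. If $\mathbf L$ is orthogonal, depth $O(1/\varepsilon)$ suffices. The implied constants are absolute.*

The proof is in Appendix E. We have not optimized the exponent, which is large.

## 4 Effects on provable adversarial robustness

### 4.1 An exponential separation

The quadratic cost persists when a network only has to classify correctly. Consider $n\times n$ images with two channels and circular padding. The image $\mathbf X^+$ has a unit mark in the first channel at $(-r,0)$, a unit mark in the second channel at $(r,0)$, and zeros elsewhere. In $\mathbf X^-$ the marks are exchanged.

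A classifier is the sign of $h\circ f$. Here $f$ is a network, and the head $h$ is $1$-Lipschitz and invariant under permutations of pixels. This covers global average or max pooling followed by any $1$-Lipschitz map. A certificate $K$ for $f$ gives the certified radius $|h(f(\mathbf X))|/K$.

**Corollary 1.** *Let $n>\max(2D,4r)$. With exact norms, a classifier of depth $r$ separates $\mathbf X^+$ from $\mathbf X^-$ with certified radius $1/2$ at both. With any reshaping bound, every classifier of depth $D$ that separates them has certified radius at most $5e^{-3r^2/(8D)}$ at one of them.*

### 4.2 Removing the quadratic cost

The obstruction is the symmetry (1), and it can be broken cheaply. Give each input channel $d$ a probability vector $\pi_d$ on the nine taps. Divide column $(j,d)$ of $\mathbf T$ by $\sqrt{\pi_d(j)}$, where $\pi_d(j)=0$ is allowed only for zero columns, which are left unchanged.

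The spectral norm of the resulting matrix bounds $\|\mathbf L\|$, because $\mathbf X\mapsto(\sqrt{\pi_d(j)}\,\mathbf X_{i+j,d})_{i,j,d}$ is an isometry. Uniform weights give $3\|\mathbf T\|_2$. The matrix has the same size as $\mathbf T$, and $\pi$ can be trained together with the filter.

**Proposition 1.** *For this bound, with $\pi$ chosen freely in each layer, $\Gamma(N,D)\le(D+N)/(D-N)$ for all $D>N$.*

Both results are proved in Appendix F.

## 5 Conclusion

The minimum of the four bounds can certify, up to any factor greater than $1$, every function that exact spectral norms can certify. None of the four can do so alone. The price is quadratic depth, with a constant that is optimal among all reshaping bounds, and per-channel tap weights reduce it to linear depth. Our results concern the existence of weights, at stride $1$ with circular padding. They do not show that training finds these weights, and the optimal depth at bounded width remains open.

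# Appendix

## A Auxiliary lemmas

**Lemma 1.**

1. *The sequences $p_m$ and $B_{a,b}$ are even and log-concave, with supports $[-m,m]$ and $[-a-b,a+b]$. In particular, $p_m$ is nonincreasing on $\{0,1,\dots\}$ and $p_m(r)\le1/(2r+1)$.*
2. *$\Lambda(t)\le t^2/3$, and hence $I(x)\ge3x^2/4$.*
3. *$p_m(j)\ge e^{-mI(j/m)}/(2m+1)$ for $m\ge1$ and $|j|\le m$.*
4. *$1-B_{m,m}(1)\le\frac{3}{16m}+O(m^{-3/2})$.*

*Proof.* (1) Log-concave sequences without internal zeros are closed under convolution (Hoggar, 1974). Apply this to $p_m=p_1^{*m}$ and $B_{a,b}=\sqrt{p_a}*\sqrt{p_b}$.

(2) Compare the Taylor coefficients of $(1+2\cosh t)/3$ and $e^{t^2/3}$, using $2\cdot3^{k-1}\le(2k)!/k!$ for $k\ge1$.

(3) For $|j|=m$ we have $p_m(j)=3^{-m}=e^{-mI(1)}$. Otherwise choose $t$ with $m\Lambda'(t)=j$. Then $q(k)=p_m(k)e^{tk-m\Lambda(t)}$ is a log-concave law with mean $j$, and $q(j)=p_m(j)e^{mI(j/m)}$. Jensen's inequality for the piecewise linear interpolant of $\log q$ gives
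$$\log q(j)\ge\sum_kq(k)\log q(k)\ge-\log(2m+1).$$

(4) Write $p=p_m$ and $s_k=\sqrt{p(k)/p(k-1)}\in[0,1]$ for $1\le k\le m+1$. By symmetry,
$$1-B_{m,m}(1)=\tfrac12\sum_{k\in\mathbb Z}\big(\sqrt{p(k)}-\sqrt{p(k-1)}\big)^2=\sum_{k=1}^{m+1}p(k-1)(1-s_k)^2.$$
The function $g=(z^{-1}+1+z)^m$ satisfies $(z^{-1}+1+z)zg'=m(z-z^{-1})g$. Comparing coefficients of $z^k$ gives
$$\frac{k}{m+1}=\frac{p(k-1)-p(k+1)}{p(k-1)+p(k)+p(k+1)}\ge\frac{1-s_k^4}{1+s_k^2+s_k^4},$$
where the inequality uses log-concavity in the form $p(k+1)\le s_k^4\,p(k-1)$.

If $s_k<1/2$, this forces $k>5(m+1)/7$. Such terms contribute $e^{-\Omega(m)}$ by Hoeffding's inequality. If $s_k\ge1/2$, the right side is at least $\frac43(1-s_k)$, because
$$3(1+s)(1+s^2)-4(1+s^2+s^4)=(1-s)(4s^3+s^2+2s-1)\ge0$$
on $[1/2,1]$. Since $p$ has variance $2m/3$, these terms contribute at most
$$\frac9{16m^2}\sum_{k\ge1}k^2p(k-1)=\frac9{16m^2}\Big(\frac m3+O(\sqrt m)\Big).\qquad\blacksquare$$

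**Lemma 2.** *Let $\mu$ be even, convex and nonnegative on $\{-r,\dots,r\}$. If $\mathbf L$ has radius $r$ and $\mathbf L'_j=\mu(j_1)\mu(j_2)\mathbf L_j$, then $\|\mathbf L'\|\le\mu(r)^2\|\mathbf L\|$.*

*Proof.* The function $\mu$ is a nonnegative combination of the constant $1$ and the functions $(|j|-s)_+$ for $0\le s<r$. On $\mathbb Z/2r\mathbb Z$, the function $(|j|-s)_+$ is the autocorrelation of an arc of $r-s$ points, translated by $r$. An autocorrelation has nonnegative Fourier coefficients whose sum is its peak value, here $r-s$. Translation changes only the phases of the coefficients.

Hence $\mu(j)=\sum_\omega c_\omega e^{\mathrm ij\omega}$ for $|j|\le r$, with $\sum|c_\omega|\le\mu(r)$. The claim follows from
$$\hat{\mathbf L}'(\theta)=\sum_{\omega,\omega'}c_\omega c_{\omega'}\hat{\mathbf L}\big(\theta+(\omega,\omega')\big).\qquad\blacksquare$$

## B Proof of Theorem 1

**Upper bound.** Define the window operator
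$$(\mathbf W_m\mathbf X)_{i,k}=\sqrt{P_m(k)}\,\mathbf X_{i+k},\qquad|k|_\infty\le m,$$
where $k$ indexes groups of channels. The $3\times3$ layer
$$\mathbf Y'_{i,k}=\frac19\sum_{|s|_\infty\le1}\sqrt{\frac{P_m(k-s)}{P_{m+1}(k)}}\;\mathbf Y_{i+s,\,k-s}$$
maps $\mathbf W_m\mathbf X$ to $\mathbf W_{m+1}\mathbf X$. The rows of its matrix $\mathbf T$ have disjoint supports and squared norm $1/9$. So $\mathbf W_m$ is a product of $m$ layers with $3\|\mathbf T\|_2=1$. Taking adjoints, $\mathbf W_m^*$ is a product of $m$ layers with $3\|\mathbf U\|_2=1$.

Fix $a,b$ with $r\le a+b\le D$ and write $B=B_{a,b}$. Put $\mathbf L'_j=\mathbf L_j/(B(j_1)B(j_2))$ for $|j|_\infty\le r$, and $\mathbf L'_j=0$ otherwise. Let $\mathbf M$ be the $1\times1$ layer with blocks $\mathbf M_{k,k'}=\mathbf L'_{k'-k}$, for $|k|_\infty\le a$ and $|k'|_\infty\le b$. Then
$$(\mathbf W_a^*\mathbf M\mathbf W_b\mathbf X)_i=\sum_{k,k'}\sqrt{P_a(k)P_b(k')}\;\mathbf L'_{k'-k}\mathbf X_{i+k'-k}=(\mathbf L\mathbf X)_i.\tag{4}$$
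The matrix $\mathbf M$ is a submatrix of the operator $\mathbf L'$. By Lemma 1, $1/B$ is even and log-convex, hence convex. Lemma 2 gives
$$K_u\le\|\mathbf M\|_2\le\|\mathbf L'\|\le B(r)^{-2}\|\mathbf L\|.$$

**Lower bound.** For each axis $\nu\in\{1,2\}$ define a *gather* and a *scatter*, with $s\in\{-1,0,1\}$:
$$(\mathbf G_\nu\mathbf X)_{i,s}=3^{-1/2}\mathbf X_{i+se_\nu},\qquad(\mathbf H_\nu\mathbf Y)_i=3^{-1/2}\sum_s\mathbf Y_{i+se_\nu,s}.$$
Each gather is an isometry. Up to a permutation of channels, its adjoint is the scatter. The four bounds correspond to four factorizations of a $3\times3$ layer, in which the matrices act pixelwise:
$$\mathbf L=(3\mathbf T)\mathbf G_1\mathbf G_2=\mathbf H_1(3\mathbf R)\mathbf G_2=\mathbf H_2(3\mathbf S)\mathbf G_1=\mathbf H_1\mathbf H_2(3\mathbf U).\tag{5}$$

Let $f$ be a network of depth $m\le D$ with certificate $K>0$. In each layer use a factorization that attains $u_{\mathcal F}$. Let $\mathbf X,\mathbf X'$ differ only at pixel $0$, by a unit vector.

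For an activation $\phi$ and any $y,y'$, there is a matrix of norm at most $1$ that maps $y-y'$ to $\phi(y)-\phi(y')$. Biases cancel in differences. Hence
$$f(\mathbf X)-f(\mathbf X')=K\,\mathbf J(\mathbf X-\mathbf X'),$$
where $\mathbf J$ is a product of gathers, scatters and pixelwise contractions $\mathbf Q=(\mathbf Q_i)_i$, which may depend on the pixel. Along axis $\nu$ there are $a_\nu$ scatters and $b_\nu$ gathers, with $a_\nu+b_\nu=m$.

These operators obey three exchange rules:
$$\mathbf G_\nu\mathbf Q=\mathbf Q'\mathbf G_\nu,\qquad\mathbf Q\mathbf H_\nu=\mathbf H_\nu\mathbf Q'',\qquad\mathbf G_\nu\mathbf H_{\nu'}=\mathbf H_{\nu'}\mathbf \Pi\mathbf G_\nu.$$
Here $\mathbf Q'_i=\bigoplus_s\mathbf Q_{i+se_\nu}$, $\mathbf Q''_i=\bigoplus_s\mathbf Q_{i-se_\nu}$, and $\mathbf\Pi$ swaps two channel indices. All three are pixelwise contractions. By induction on the number of factors, $\mathbf J=\mathcal H\mathbf Q\mathcal G$. In this form $\mathcal G$ is the product of all the gathers, $\mathcal H$ is the product of all the scatters, and $\mathbf Q$ is one pixelwise contraction.

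Counting paths, $\mathcal G(\mathbf X-\mathbf X')$ has norm $\sqrt{p_{b_1}(k_1)p_{b_2}(k_2)}$ at pixel $k$. Grouping paths by their endpoint and applying Cauchy–Schwarz,
$$\|(\mathcal H\mathbf Y)_i\|\le\sum_k\sqrt{p_{a_1}(k_1-i_1)\,p_{a_2}(k_2-i_2)}\;\|\mathbf Y_k\|.$$
Together these give
$$\|f(\mathbf X)_i-f(\mathbf X')_i\|\le K\,B_{a_1,b_1}(i_1)\,B_{a_2,b_2}(i_2).\tag{6}$$
Now let $f$ compute the single-channel translation by $(r,r)$, a filter of radius $r$ and norm $1$. At $i=(r,r)$ the left side of (6) is $1$. This proves (a).

**Part (b).** If $\mathcal F$ has one element, each axis has only gathers or only scatters. Then (6) reads $1\le Kp_m(r)$, so $K\ge2r+1$.

If $\mathbf T\notin\mathcal F$, the first $3\times3$ layer contains a scatter. The first scatter $\mathbf H_\nu$ acts on an image supported on the line $i_\nu=0$, and it multiplies the norm of such an image by $3^{-1/2}$. All other factors are contractions, so $1\le K/\sqrt3$.

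If $\mathbf U\notin\mathcal F$, the last $3\times3$ layer contains a gather. Apply the same argument to $\mathbf J^*$ and a unit impulse at $(r,r)$. $\blacksquare$

## C Proof of Theorem 2

**Part (a).** Translation by $(N,N)$ is a network of depth $N$ with $K_*=1$. We use Theorem 3(a), which is proved independently below. Apply (2) to an impulse at $0$ with $t=(\tau,\tau)$. This gives $e^{N\tau}\le C_{u,D}\,e^{D\Lambda(\tau)}$. Optimize over $\tau$ and use Lemma 1(2).

**Part (c).** The lower bound is (6) for the same translation. For the upper bound, fix $N\le m\le D$. We apply $\mathbf W_m$ and then run the original network inside each pixel. Set
$$q_s(k)=p_m(|k_1|+s)\,p_m(|k_2|+s),\qquad0\le s\le N.$$
Then $q_0=P_m$, and by monotonicity of $p_m$,
$$q_{s+1}(k)\le q_s(k')\quad\text{whenever }|k-k'|_\infty\le1.\tag{7}$$

We maintain the following invariant. When the original network has passed $s$ layers of size $3\times3$ and holds the feature map $\mathbf Y$, pixel $i$ of the new network holds $(\sqrt{q_s(k)}\,\mathbf Y_{i+k})_k$. Here $k$ ranges over the support of $q_s$.

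Biases, activations and $1\times1$ layers are applied to each group $k$ separately, rescaled by $\sqrt{q_s(k)}$. Their Lipschitz constants do not change. A $3\times3$ filter $\mathbf L$ becomes the $1\times1$ layer with blocks $\sqrt{q_{s+1}(k)/q_s(k')}\,\mathbf L_{k'-k}$.

We claim this layer has norm at most $\|\mathbf L\|$. By (7), the values of $\mathbf L\mathbf Y$ on $\{q_{s+1}>\lambda\}$ depend only on the values of $\mathbf Y$ on $\{q_s>\lambda\}$. Thus for every $\mathbf Y$ and $\lambda>0$,
$$\sum_{k:\,q_{s+1}(k)>\lambda}\|(\mathbf L\mathbf Y)_k\|^2\le\|\mathbf L\|^2\sum_{k:\,q_s(k)>\lambda}\|\mathbf Y_k\|^2.$$
Integrating over $\lambda$ proves the claim.

At the end we select the group $k=0$ and divide by $\sqrt{q_N(0)}=p_m(N)$. The certificate is at most $K_*/p_m(N)$, as required.

**Part (b).** The lower bound is (a). Part (c) and Lemma 1(3) give
$$\log\Gamma_u(N,D)\le D\,I(N/D)+\log(2D+1).$$
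This suffices when $N\ge D^{2/3}$, since then $D\,I(N/D)\ge\frac34D^{1/3}$.

Now suppose $D/N\to\infty$, which covers the case $N<D^{2/3}$. Replace each $3\times3$ layer separately by (4), with $a=b=m=\lfloor D/(2N)\rfloor$. Lemma 1(4) gives
$$\log\Gamma_u(N,D)\le-2N\log B_{m,m}(1)\le(1+o(1))\frac{3N^2}{4D}.$$
Together with (a), this proves both assertions. $\blacksquare$

## D Proof of Theorem 3

**Part (a).** We first show that every reshaping bound dominates the tensor norm bound. That is,
$$\Big\|\sum_{l,m}x_ly_m\mathbf L_{(l,m)}\Big\|_2\le\tfrac13\|x\|\|y\|\,u(\mathbf L)\qquad\text{for all }x,y\in\mathbb C^3.\tag{8}$$

Scale $x$ so that $\|x\|^2=3$, and multiply it by a phase so that $x^Tx\ge0$. Its real and imaginary parts are then orthogonal, and $\|\operatorname{Im}x\|^2\le3/2$. The vector $v(\theta)=(e^{-\mathrm i\theta},1,e^{\mathrm i\theta})$ also has orthogonal real and imaginary parts, with squared norms $3-2\sin^2\theta$ and $2\sin^2\theta$. Hence $x=O^Tv(\theta_1)$ for some real orthogonal $O$ and some $\theta_1$.

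Treat $y$ in the same way. The sum in (8) is then a value of the Fourier symbol of the filter (1). Its norm is at most the bound $u$ of that filter, which equals $u(\mathbf L)$. This proves (8).

The norm of $\mathbf L$ with respect to $\|\cdot\|_t$ is the ordinary norm of the filter with taps $e^{-\langle t,j\rangle/2}\mathbf L_j$. The symbol of that filter has the form in (8), with $\|x\|^2=3e^{\Lambda(t_1)}$ and $\|y\|^2=3e^{\Lambda(t_2)}$. So a $3\times3$ layer expands $\|\cdot\|_t$ by at most $u(\mathbf L)e^{(\Lambda(t_1)+\Lambda(t_2))/2}$.

Pixelwise maps have the same Lipschitz constant for every $t$. Multiplying over the layers and using $\Lambda\ge0$ gives (2) with $K=K_u$.

**Part (b).** Assume $\Phi=\Phi_D(f)<\infty$. Change pixel $j$ by a vector $v$, and optimize (2) over $t$. The output at pixel $0$ is unchanged if $|j|_\infty>D$. Otherwise, by Lemma 1(3), it changes by at most
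$$\Phi\,e^{-D(I(j_1/D)+I(j_2/D))/2}\|v\|\le(2D+1)\,\Phi\sqrt{P_D(j)}\,\|v\|.$$
This output depends on finitely many pixels. Changing them one at a time and applying Cauchy–Schwarz,
$$\|f(\mathbf X)_0-f(\mathbf X')_0\|\le(2D+1)^2\,\Phi\,\|(\mathbf W_D\mathbf X)_0-(\mathbf W_D\mathbf X')_0\|.$$
Since $f$ commutes with translations, it equals $\mathbf W_D$ followed by a pixelwise map with Lipschitz constant at most $(2D+1)^2\Phi$. $\blacksquare$

## E Proof of Theorem 4

Take $a=b=1$ in (4). Every $3\times3$ filter $\mathbf E$ then equals $\mathbf W_1^*\mathbf M(\mathbf E)\mathbf W_1$, a network of depth $2$ with nine times as many channels. Call $\rho(\mathbf E)=\|\mathbf M(\mathbf E)\|_2$ the *price* of $\mathbf E$. The price of a factorization is the product of the prices of its factors. With $c=c_{in}+c_{out}$, it suffices to factor $\mathbf L$ on at most $4c$ channels at price at most $(1+\varepsilon)\|\mathbf L\|$.

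The map $\mathbf M$ is linear and respects adjoints and direct sums. It satisfies $\rho(\mathbf E)\le\frac94\|\mathbf E\|$, and it sends a $1\times1$ filter $\mathbf C$ to $\mathbf I_9\otimes\mathbf C$. If $\mathbf A^*=-\mathbf A$ and $\|\mathbf A\|\le1$, then $\mathbf M(\mathbf A)$ is skew-symmetric. So for real $x,y$,
$$\rho(x\mathbf I+y\mathbf A)^2=x^2+y^2\rho(\mathbf A)^2\le x^2+6y^2.\tag{9}$$
We apply this to
$$\mathbf A=\begin{pmatrix}0&-\mathbf L^*\\ \mathbf L&0\end{pmatrix},$$
from which $\mathbf L$ is extracted by $1\times1$ filters of norm $1$.

**Step 1: orthogonal filters.** If $\mathbf L$ is orthogonal, then $\mathbf A^2=-\mathbf I$. Hence
$$\mathbf A=(\cos\alpha\,\mathbf I+\sin\alpha\,\mathbf A)^\ell,\qquad\alpha=\pi/(2\ell).$$
By (9) the price is at most $(1+5\alpha^2)^{\ell/2}\le e^{7/\ell}$. This proves the claim for orthogonal filters.

A translation of $c$ channels by $j$, with $|j|_\infty\le\ell$, is a product of at most $\ell$ orthogonal $3\times3$ filters. It therefore has a factorization on $2c$ channels with at most $7\ell^2$ factors and price at most $e$.

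**Step 2: sums.** Suppose the filters $\mathbf E_1,\dots,\mathbf E_q$ map $c$ channels to $c$ channels, and have factorizations on at most $2c$ channels with prices $\kappa_1,\dots,\kappa_q>0$. We factor their sum on $4c$ channels at price at most $\sum\kappa_t$, using $O(q)$ extra factors.

Scale so that $\sum\kappa_t=1$, and let $s_t=\kappa_1+\dots+\kappa_t$. Start from $(\mathbf X,0)$. After stage $t$ we hold
$$\Big(\sqrt{1-s_t}\,\mathbf X,\ \ s_t^{-1/2}\sum_{t'\le t}\mathbf E_{t'}\mathbf X\Big).$$
Stage $t$ has three parts, each of price at most $1$:

1. Split $\sqrt{\kappa_t}\,\mathbf X$ off the first register by a $1\times1$ isometry.
2. Apply $\mathbf E_t/\kappa_t$ to this copy. Rescale each of its factors to price $1$, and extend it by the identity on the two registers.
3. Merge the second register and the result, with weights $\sqrt{s_{t-1}/s_t}$ and $\sqrt{\kappa_t/s_t}$.

**Step 3: general filters.** Let $0<\delta<1/2$ and scale so that $\|\mathbf A\|=\|\mathbf L\|=1-\delta$. The Fourier series of the triangle wave gives
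$$x=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{(-1)^{(k-1)/2}}{k^2}\sin\frac{k\pi x}2\qquad(|x|\le1).$$
The absolute values of the coefficients sum to $1$. Average this identity twice over shifts in $[-\delta/2,\delta/2]$. For $|x|\le1-\delta$ we obtain
$$\mathrm ix=\sum_{k\ne0}g_ke^{\mathrm ik\pi x/2},\qquad g_k\in\mathbb R,\quad\sum|g_k|\le1,\quad|g_k|\le\delta^{-2}k^{-4}.$$

Put $m=\lceil\delta^{-3}\rceil$ and $\ell=m^5$. Define the filter $\mathbf E$, of radius $\ell$, by the exact identity
$$\mathbf A=\sum_{0<|k|\le m}g_k\Big(\mathbf I+\frac{k\pi}{2\ell}\mathbf A\Big)^\ell+\mathbf E.\tag{10}$$
By (9), each power has price at most $1+O(m^2/\ell)=1+O(\delta)$. By the spectral theorem,
$$\|\mathbf E\|\le\sum_{|k|>m}|g_k|+O(m^2/\ell)=O(\delta^{-2}m^{-3}).$$

We claim that $\sum_j\|\mathbf E_j\|_2=O(\delta)$. Every tap has norm at most $\|\mathbf E\|$, so the taps with $|j|_\infty\le50m$ contribute $O(\delta^{-2}/m)=O(\delta)$. For the others, note that the sum of tap norms is submultiplicative and is at most $9$ for $\mathbf A$. Since $\mathbf A^s$ has radius $s$, the binomial theorem bounds their contribution by
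$$\sum_{s>50m}\frac{(15m)^s}{s!}\le2^{-50m}e^{30m}\le\delta.$$

The filter $\mathbf E$ is a sum of at most $(2\ell+1)^2$ terms, each a matrix $\mathbf E_j$ times a translation. By Step 1, each term has price at most $e\|\mathbf E_j\|_2$. Apply Step 2 once, to all these terms together with the powers in (10), omitting zero terms. This factors $\mathbf A$ exactly on $4c$ channels, with $O(\ell^4)$ factors and price at most $1+O(\delta)$. Take $\delta$ to be a small constant multiple of $\varepsilon$. $\blacksquare$

## F Proofs of Corollary 1 and Proposition 1

**Corollary 1.** For exact norms, make two copies of the input, each scaled by $1/\sqrt2$. In the first copy, move channel one by $(r,0)$ and channel two by $(-r,0)$. In the second copy, do the opposite. This takes $r$ layers of norm $1$. Take the pixelwise minimum of the two channels in each copy, obtaining maps $m_1$ and $m_2$. The head $(\max m_1-\max m_2)/\sqrt2$ is $1$-Lipschitz and equals $\pm1/2$ on $\mathbf X^\pm$.

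Now let $f$ have depth $D$ and certificate $K$ under a reshaping bound, and let $\tau$ be the quantity (3). Since $n>2D$, the response to one pixel does not wrap around, so (3) holds on the torus. Consider the two disjoint boxes of pixels at distance less than $r$ from the marks.

Define $\mathbf Y^\pm$ as follows. On each box, it equals the output of $f$ when only the mark of $\mathbf X^\pm$ in that box is present. Elsewhere it equals $f(0)$. By (3), $f(\mathbf X^\pm)-\mathbf Y^\pm$ has norm at most $\tau$ on each box and at most $2\tau$ elsewhere. Its total norm is therefore at most $\sqrt6\,\tau$.

Exchanging the boxes turns $\mathbf Y^+$ into $\mathbf Y^-$, so $h(\mathbf Y^+)=h(\mathbf Y^-)$. The two scores thus differ by at most $2\sqrt6\,\tau$. They have opposite signs, so one has absolute value at most $\sqrt6\,\tau\le5Ke^{-3r^2/(8D)}$. $\blacksquare$

**Proposition 1.** A layer that shifts each channel by its own tap has weighted bound $1$: take each $\pi_d$ to be a point mass. Let $m=\lfloor(D+N)/2\rfloor$, and let $q_s$ equal $(2m+1)^{-2}$ on $\{|k|_\infty\le m-s\}$ and $0$ elsewhere. One $1\times1$ isometry and $m$ shift layers produce $(\sqrt{q_0(k)}\,\mathbf X_{i+k})_k$.

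These weights satisfy (7), so the construction of Appendix C yields $(\sqrt{q_N(k)}\,f(\mathbf X)_{i+k})_k$ at cost at most $K_*$. Shift the groups back, using $m-N$ further layers. Each pixel then holds $(2m+1-2N)^2$ copies of $f(\mathbf X)_i/(2m+1)$. Since $2m+1\ge D+N$, a $1\times1$ layer of norm
$$\frac{2m+1}{2m+1-2N}\le\frac{D+N}{D-N}$$
recovers $f(\mathbf X)_i$. The depth is $2m-N\le D$. $\blacksquare$
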